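\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\it Definition}
\newtheorem{example}{\bf Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\bG}{\bm{\mathcal{G}}}

\begin{document}

\sloppy

\title{The Fraction of the Shannon Capacity Region Achievable without Rate Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In distributed communication, a transmitter selects its code knowing its own rate but not the rates of the others. We ask what fraction of the Shannon capacity region of a $K$-user multiple access channel can be served by one such selection rule. The channel is discrete, memoryless, known to all terminals, and used without feedback. Codes are arbitrary, may share a time sharing sequence fixed off-line, and have lengths tending to infinity. The worst case fraction is shown to be $4/5$ for two users and $1/K$ for $K\ge 3$ users. Over channels with idle symbols, which leave a lone transmitter its largest possible rate, it is $(1+o(1))/\sqrt{eK}$. For these channels, the last value is also a threshold of the coordination overhead. No coordination is needed below it. For fixed $\epsilon>0$, large $K$, and $(1+\epsilon)/\sqrt{eK}\le\lambda\le 1/4$, securing a fraction $\lambda$ takes a broadcast of $\Theta(\lambda K)$ bits in the worst case.
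\end{abstract}

\section{Introduction}
Different points of the Shannon capacity region of a multiple access channel generally call for different input distributions and different schedules. This causes no difficulty when the users agree on a rate vector before they transmit. In a packet network, however, the rate of a user is dictated by its own traffic. A user with a short packet, or with no packet, does not know which of the other users needs the channel, and must behave in the same way in all of these cases. Hence, even if every point of the capacity region is reached by some design, it is not clear how much of the region is reached by a single design.

Channel coding without joint rate determination was developed in \cite{Luo12}\cite{Wang12}\cite{Luo15}. In \cite[Theorem 2]{Luo12}, the achievable region of random codes was obtained for a given rule that maps the rate of each user to an input distribution. A common time sharing sequence was added, for two users, in \cite{Farkas13}. Tang, Heydaryan and Luo \cite{Tang18} defined the distributed capacity as a region of rate and input distribution pairs. They observed that the Shannon region is recovered from it by a projection and a convex hull operation, and that the two regions have the same closure for the Gaussian channel with fixed Gaussian inputs. The projection, however, lets the input distribution of a user depend on the rates of all users. Other forms of local knowledge have also been studied, including distributed channel state information \cite{Hwang07}\cite{Wiese10} and random user activity under an expected sum rate criterion \cite{Minero09}. The closest in spirit is the normalized sum capacity of \cite{Aggarwal10}, which equals $1/K$ for a Gaussian multiple access channel whose transmitters know only their own gains. That loss comes from not knowing the channel. To our knowledge, the worst case loss that comes only from not knowing the other rates has not been investigated.

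In this paper, we study the largest $\lambda$ such that one distributed system, with arbitrary codes and a time sharing sequence fixed off-line, decodes all messages whenever the rate vector lies in the Shannon region scaled by $\lambda$. We obtain two groups of results for channels with finite alphabets. First, we determine the worst case value of $\lambda$. It is $4/5$ for two users. For $K\ge3$ users it is $1/K$, so that the guarantee of time division cannot be improved in general. If the channel has idle symbols, as additive channels and collision channels do, then $\lambda\ge1/\sqrt{eK}$, and this bound is asymptotically tight, including the constant. Second, we allow a coordinator that knows all the rates to broadcast a message before the transmission. For channels with idle symbols and large $K$, the worst case length of this message jumps from zero to the order of $\sqrt K$ when the required fraction exceeds $1/\sqrt{eK}$ by any fixed factor. From there up to $\lambda=1/4$, it is of the order of $\lambda K$.

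\section{Multiple Access with Individually Chosen Rates}
\label{SectionII}
Let $K\ge2$ users send independent messages to one receiver over a memoryless channel $P_{Y|\bm X}$ with finite alphabets, in a time slot of $N$ symbols. All terminals know the channel. There is no feedback and no input cost constraint. Bold symbols denote vectors indexed by the users, and inequalities between vectors hold entrywise. For a user subset $S$, we write $\bar S$ for its complement and $\one_S$ for its indicator vector. Logarithms are natural.

The Shannon capacity region $\bm C$ consists of the vectors $\bm r\ge\bm 0$ that satisfy
\begin{equation}
\sum_{k\in S}r_k\le I(\bm X_S;Y|\bm X_{\bar S},Q),\quad \forall S\subseteq\{1,\dots,K\},
\label{MAC}
\end{equation}
for some finite valued $Q$ and some inputs that are conditionally independent given $Q$ \cite[Chapter 4]{ElGamal11}. It is compact, convex, and closed under decreasing the rates. Let $c_k(\bm x_{-k})$ be the capacity of the channel from user $k$ to the receiver when the other inputs are frozen at $\bm x_{-k}$. Then $C_k=\max_{\bm x_{-k}}c_k(\bm x_{-k})$ is the largest value of $r_k$ in $\bm C$. We assume throughout that $C_k>0$ for all $k$.

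User $k$ has a finite set $\mathcal G_k\subset[0,\infty)$ of rate options, and we write $\bG=\prod_k\mathcal G_k$. For each $r_k\in\mathcal G_k$, it has an encoder that maps a uniform message $w_k\in\{1,\dots,\lfloor e^{Nr_k}\rfloor\}$ and a codebook index $\theta$ to $N$ input symbols. The index $\theta$ is a finite valued random variable that is shared off-line among all terminals, and depends neither on the messages nor on the chosen rates. The encoders are otherwise arbitrary. In particular, a user with rate zero may send any sequence that helps the others. The essential restriction is that the encoder of user $k$ does not depend on $r_j$ for $j\ne k$.

From the channel outputs and $\theta$, the receiver either estimates $(\bm w,\bm r)$ or reports collision. Let $\bm R$ be an operation region of rate vectors. For $\bm r\in\bm R$, every outcome other than the correct estimate is an error. For $\bm r\notin\bm R$, only an incorrect estimate is an error. Denote the error probability by $P_e^{(N)}(\bm r)$. Since $\theta$ can include random permutations of the messages, it makes no difference whether this probability is averaged or maximized over the messages. The next definition adapts \cite[Definition 1]{Tang18} to a system in which the rates are imposed and everything else is designed.

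\begin{definition}\label{DefAchievable}
A rate region $\bm R$ is achievable if, for all finite sets $\mathcal G_1,\dots,\mathcal G_K$, there are encoders and decoders with $\lim_{N\to\infty}P_e^{(N)}(\bm r)=0$ for all $\bm r\in\bG$. The ``distributed efficiency'' of the channel is
\begin{equation}
\lambda^*=\sup\{\lambda\in[0,1]:\ \lambda\bm C\mbox{ is achievable}\}.
\end{equation}
\end{definition}

Subsets of an achievable region are achievable. Therefore $\lambda\bm C$ is achievable for every $\lambda<\lambda^*$.

A ``policy'' for $\bG$ consists of a finite valued random variable $Q$ and a conditional distribution $P_{X_k|Q}^{r_k}$ for each $k$ and each $r_k\in\mathcal G_k$. It ``supports'' $\bm r\in\bG$ if (\ref{MAC}) holds under the joint distribution $P_Q\prod_kP_{X_k|Q}^{r_k}P_{Y|\bm X}$. We call $\bm R$ ``supportable'' if, for every $\bG$, one policy supports all the vectors in $\bm R\cap\bG$.

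\begin{theorem}\label{ThmPolicy}
Every achievable region is supportable. If $\bm R$ is supportable, then $t\bm R$ is achievable for all $0<t<1$, even if a collision report is required for every $\bm r\notin t\bm R$.
\end{theorem}

The proof of Theorem \ref{ThmPolicy} is given in Appendix \ref{ProofPolicy}. The theorem is a routine variant of the coding theorems in \cite{Farkas13}\cite{Hwang07}\cite{Wiese10}, and serves only as a tool. Note that, for $\bm u\in\bm C$, the box $\{\bm r:\bm 0\le\bm r\le\bm u\}$ is supported by a policy that ignores the rates.

The i.i.d. random codes of \cite{Tang18} correspond to policies with a constant $Q$. Our converse results apply to them in particular, while our achievability results do use time sharing. If a single product input distribution yields all of $\bm C$, then $\lambda^*=1$. This is the mechanism behind the Gaussian example of \cite{Tang18}. We now ask how far from one the efficiency can be.

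\section{Idle Symbols and Worst Case Channels}
\label{SectionIII}
The answer depends on how well a user can stay out of the way without knowing whom it is making way for.

\begin{definition}
The ``idling efficiency'' of the channel is
\begin{equation}
\eta=\max_{\mu}\min_k\frac{\E_\mu[c_k(\bm X_{-k})]}{C_k},
\label{Eta}
\end{equation}
where $\mu$ ranges over all joint distributions of the input vector. The channel ``has idle symbols'' if some input vector $\bm x^0$ satisfies $c_k(\bm x^0_{-k})=C_k$ for all $k$.
\end{definition}

Mixing the best input vectors of the $K$ users shows that $1/K\le\eta\le1$. We have $\eta=1$ exactly when the channel has idle symbols. This is the case for additive channels, the collision channel, the Boolean OR channel, and every two-user channel.

\begin{theorem}\label{ThmBounds}
For every discrete memoryless multiple access channel with $K$ users,
\begin{equation}
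\max\left\{\frac1K,\sqrt{\frac{\eta}{eK}}\right\}\le\lambda^*\le\eta .
\end{equation}
\end{theorem}

The proof of Theorem \ref{ThmBounds} is given in Appendix \ref{ProofBounds}. The term $1/K$ is time division. The square root term combines two familiar schemes. Half of the symbols operate at the proportionally fair point \cite{Kelly98} of $\bm C$, regardless of the rates. In the other half, the users contend as in ALOHA \cite{Abramson70}\cite{Massey85}, each with odds proportional to the ratio of its rate to its fair share. The next theorem shows that both guarantees are tight in the worst case, the second one asymptotically.

\begin{theorem}\label{ThmWorst}
For each $K\ge3$, the infimum of $\lambda^*$ over all $K$-user channels is $1/K$.

For $0<\eta_0\le1$, let $\Lambda_K(\eta_0)$ be the infimum of $\lambda^*$ over the $K$-user channels with $\eta\ge\eta_0$. Then, as $\eta_0K\to\infty$,
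\begin{equation}
\Lambda_K(\eta_0)=(1+o(1))\sqrt{\frac{\eta_0}{eK}}.
\label{SquareRoot}
\end{equation}
In particular, the worst case efficiency of channels with idle symbols is $(1+o(1))/\sqrt{eK}$ as $K\to\infty$.
\end{theorem}

The proof of Theorem \ref{ThmWorst} is given in Appendix \ref{ProofWorst}.

Two users can do much better than time division, because they can fill a common interval from its two ends without knowing each other's rate.

\begin{theorem}\label{ThmTwo}
For a two-user channel, define $\sigma\in[0,1]$ by $1+\sigma=\max_{\bm r\in\bm C}(r_1/C_1+r_2/C_2)$. Then
\begin{equation}
\lambda^*\ge\frac1{1+\sigma-\sigma^2}\ge\frac45 .
\end{equation}
The infimum of $\lambda^*$ over all two-user channels is $4/5$.
\end{theorem}

The proof of Theorem \ref{ThmTwo} is given in Appendix \ref{ProofTwo}. We have not determined the exact value of $\Lambda_K(1)$ for any finite $K\ge3$.

The channels that give the sharp constants in Theorems \ref{ThmWorst} and \ref{ThmTwo} have large alphabets, and reward the users for sending matching packet headers. Neither feature is needed for a loss of the order of $\sqrt K$.

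\begin{example}\label{ExPlane}
Let the users be the $K=q^2+q+1$ points of a projective plane of order $q\ge2$. Each user has the input alphabet $\{\mbox{idle},0,1\}$. If the users that are not idle lie on a common line, the output is the string of their bits, listed in the order of the user indices. Otherwise, the output is a collision symbol. A user that turns idle never causes a collision. A lone user has capacity $\log3$, so $\eta=1$. We show in Appendix \ref{ProofPlane} that
\begin{equation}
\frac1{\sqrt{eK}}\le\lambda^*\le\frac{13}{q}.
\label{PlaneBound}
\end{equation}
When the users on two lines have traffic, a coordinated system serves the two lines in turn. In a distributed system, a user does not know which of the lines through it is to be served.
\end{example}

\section{Performance with A Limited Coordination Message}
\label{SectionIV}
Distributed communication is motivated in \cite{Tang18} by the cost of coordinating many users. In this section, we quantify that cost. Assume that a coordinator learns $\bm r$ and broadcasts an index to all terminals before the time slot begins. Each index selects a distributed system of the kind described in Section \ref{SectionII}. We count only the length of the broadcast.

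\begin{definition}
The ``coordination overhead'' $B(\lambda)$, in nats, is the logarithm of the smallest number of achievable regions whose union contains $\lambda\bm C$.
\end{definition}

Thus $B(\lambda)=0$ for $\lambda<\lambda^*$, and $B(\lambda)>0$ for $\lambda>\lambda^*$. A related quantity is the feedback needed to schedule $n$ active users in $n$ slots of a collision channel. It is about one nat per active user, and is governed by perfect hashing \cite{Kang20}. Here both the channel and the rate vector are arbitrary.

\begin{theorem}\label{ThmCover}
For every $K$-user channel and every $0<\lambda\le1/4$,
\begin{equation}
B(\lambda)\le17\lambda K+\log(2K).
\end{equation}
\end{theorem}

The proof of Theorem \ref{ThmCover} is given in Appendix \ref{ProofCover}. It covers $\lambda\bm C$ by boxes that lie inside $\bm C$, in the spirit of the container arguments originating in \cite{Kleitman82}. Note that up to about $\lambda K$ users can exceed their proportionally fair rates, and that merely listing them would take the order of $\lambda K\log(1/\lambda)$ nats.

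\begin{theorem}\label{ThmConverse}
For each $0<\epsilon\le1$, there are constants $\delta>0$ and $n_0$, depending only on $\epsilon$, with the following property. If $0<\eta_0\le1$,
\begin{equation}
(1+\epsilon)\sqrt{\frac{\eta_0}{eK}}\le\lambda\le\frac14,\quad\mbox{and}\quad\lambda K\ge n_0,
\label{Range}
\end{equation}
then some $K$-user channel has $\eta\ge\eta_0$ and $B(\lambda)\ge\delta\lambda K$.
\end{theorem}

The proof of Theorem \ref{ThmConverse} is given in Appendix \ref{ProofConverse}. A bound on the average throughput would only show that a distributed system fails for some traffic pattern. We show that it fails for all but an exponentially unlikely set of patterns. Setting $\eta_0=1$ and combining Theorems \ref{ThmBounds}, \ref{ThmCover} and \ref{ThmConverse}, we obtain the following threshold.

\begin{corollary}
Let $B_K(\lambda)$ be the supremum of $B(\lambda)$ over the $K$-user channels with idle symbols. Then $B_K(\lambda)=0$ for $\lambda<1/\sqrt{eK}$. For each $\epsilon>0$ and all sufficiently large $K$,
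\begin{equation}
B_K(\lambda)=\Theta(\lambda K)\quad\mbox{for}\quad\frac{1+\epsilon}{\sqrt{eK}}\le\lambda\le\frac14,
\end{equation}
where the implied constants depend only on $\epsilon$.
\end{corollary}

In particular, a coordination message of $o(\sqrt K)$ bits does not improve the worst case efficiency of these channels, even in its leading constant.

\appendix

\subsection{Proof of Theorem \ref{ThmPolicy}}
\label{ProofPolicy}

\begin{IEEEproof}
Let $\bm R$ be achievable, and fix $\bG$. For $\bm r\in\bm R\cap\bG$ and every $S$, Fano's inequality and the memorylessness of the channel give
\begin{align}
N\sum_{k\in S}r_k&\le I(\bm w_S;Y^{(N)}|\bm w_{\bar S},\theta)+o(N)\nonumber\\
&\le\sum_{j=1}^NI(\bm X_{S,j};Y_j|\bm X_{\bar S,j},\theta)+o(N).
\end{align}
Given $\theta$, the inputs at time $j$ are independent, and the law of $X_{k,j}$ depends on $\bm r$ only through $r_k$. Hence $Q=(\theta,J)$, with $J$ a uniform time index, defines one policy that satisfies (\ref{MAC}) up to $o(1)$ for all $\bm r\in\bm R\cap\bG$. Collect the right hand sides of (\ref{MAC}), for all $\bm r\in\bG$ and all $S$, into a finite dimensional vector. The vectors of the policies with constant $Q$ form a compact set. The vectors of all policies form its convex hull, which is also compact. A limit point therefore gives a policy that supports $\bm R\cap\bG$.

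Now let $\bm R$ be supportable, and fix $t$ and $\bG$. Take a policy for the sets $\mathcal G_k/t$ that supports $\bm R\cap(\bG/t)$. The slot begins with $K$ segments of $\lceil\sqrt N\rceil$ symbols. In segment $k$, the other users send a fixed vector attaining $C_k>0$, and user $k$ sends the index of $r_k$ in $\mathcal G_k$. The receiver thus learns $\bm r$ with probability tending to one, and reports collision if $\bm r\notin t\bm R$. For the remaining $N-o(N)$ symbols, let $\theta$ specify an i.i.d. sequence with law $P_Q$ and, conditioned on it, independent random codebooks with laws $P^{r_k/t}_{X_k|Q}$. If $\bm r\in t\bm R$, then (\ref{MAC}) holds strictly for every nonempty set of users with positive rates, and the other users have only one codeword each. Joint typicality decoding then has a vanishing error probability \cite[Chapter 4]{ElGamal11}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{ThmBounds}}
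\label{ProofBounds}

\begin{IEEEproof}
Suppose that $\lambda\bm C$ is achievable, and take a supporting policy for $\mathcal G_k=\{0,\lambda C_k\}$. Let $\mu$ be the law of the input vector when all rates are zero. The rate vector $\lambda C_k\one_{\{k\}}$ belongs to $\lambda\bm C$, and under it $\bm X_{-k}$ has the same law as under $\mu$. Hence
\begin{equation}
\lambda C_k\le I(X_k;Y|\bm X_{-k},Q)\le\E_\mu[c_k(\bm X_{-k})]
\end{equation}
for all $k$. This proves $\lambda^*\le\eta$.

By convexity, $(C_1,\dots,C_K)/K\in\bm C$. The box below this point contains $\bm C/K$, so $\lambda^*\ge1/K$.

Let $\bm v$ maximize $\prod_kv_k$ over $\bm C$. All of its entries are positive. For $\bm x\in\bm C$, the derivative of $\sum_k\log v_k$ in the direction $\bm x-\bm v$ is not positive. That is,
\begin{equation}
\sum_kx_k/v_k\le K,\quad\forall\bm x\in\bm C.
\label{Fair}
\end{equation}
Set $\lambda=\sqrt{\eta/(eK)}$ and $y_k=r_k/(\lambda Kv_k)$. Let $Q$ consist of the following independent parts: a fair coin, the time sharing variable for which $\bm v$ satisfies (\ref{MAC}), a vector $\bm X^0$ whose law attains (\ref{Eta}), and uniform variables $U_1,\dots,U_K$ on $[0,1]$.

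If the coin shows heads, all users apply the input distributions that yield $\bm v$. If it shows tails, user $k$ ``attempts'' when $U_k<y_k/(1+y_k)$. An attempting user applies an input distribution that attains $c_k(\bm X^0_{-k})$. A user that does not attempt sends $X_k^0$. For finite $\mathcal G_k$, each $U_k$ is compared with finitely many thresholds, so $Q$ can be taken to be finite valued.

Let $\bm r\in\lambda\bm C$. By (\ref{Fair}), $\sum_jy_j\le1$. Given tails, user $k$ is the only attempting user with probability
\begin{equation}
\frac{y_k}{\prod_j(1+y_j)}\ge y_ke^{-\sum_jy_j}\ge\frac{y_k}{e}.
\end{equation}
These $K$ events are disjoint and independent of $\bm X^0$. On the $k$th event, the conditional mutual information of every set $S\ni k$ equals $c_k(\bm X^0_{-k})$. Consequently,
\begin{equation}
I(\bm X_S;Y|\bm X_{\bar S},Q)\ge\sum_{k\in S}\left(\frac{v_k}2+\frac{\eta C_ky_k}{2e}\right).
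\end{equation}
By the inequality of arithmetic and geometric means, and since $r_k\le\lambda C_k$,
\begin{equation}
\frac{v_k}2+\frac{\eta C_ky_k}{2e}\ge\sqrt{\frac{\eta C_kr_k}{e\lambda K}}=\sqrt{\lambda C_kr_k}\ge r_k.
\end{equation}
Hence $\lambda\bm C$ is supportable, and $\lambda^*\ge\lambda$ by Theorem \ref{ThmPolicy}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{ThmWorst}}
\label{ProofWorst}

We first introduce two notions that are shared by the remaining converse proofs. Given a policy, draw $Q$ and then, conditionally independently, one input symbol for each user and each of its rate options. We call the result the ``table'' of the policy. For every $\bm r\in\bG$, the entries selected by $\bm r$ have the joint law that the policy prescribes.

In a ``packet channel'', the input of user $k$ consists of a header $t_k$ from a finite set and a payload from $\{1,\dots,L\}$. Given the inputs, the payload of user $k$ is delivered with a probability $b_k(\bm t)$, independently over the users. The output lists, for each user, either its delivered payload or an erasure. Fixed headers and uniform payloads show that
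\begin{equation}
(b_1(\bm t),\dots,b_K(\bm t))\log L\in\bm C,\quad\forall\bm t.
\label{PacketInner}
\end{equation}

\begin{lemma}\label{LemPacket}
Let $\bm R$ be achievable over a packet channel, and fix $\bG$. There are jointly distributed random headers $T_k(r_k)$, for $1\le k\le K$ and $r_k\in\mathcal G_k$, such that for all $\bm r\in\bm R\cap\bG$ and all $k$,
\begin{equation}
\frac{r_k}{\log L}\le\E[b_k(T_1(r_1),\dots,T_K(r_K))]+\frac{K\log2}{\log L}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take the headers in the table of a supporting policy. Let $D$ be the set of users whose payloads are delivered. Then
\begin{align}
r_k&\le H(Y|\bm X_{-k})\le H(D)+H(Y|D,\bm X_{-k})\nonumber\\
&\le K\log2+\Pr\{k\in D\}\log L,
\end{align}
and $\Pr\{k\in D\}$ is the stated expectation.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{ThmWorst}]
Both lower bounds follow from Theorem \ref{ThmBounds}.

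For $K\ge3$, consider the packet channel with headers in $\{1,\dots,K\}$, where $b_k(\bm t)=1$ if all headers equal $k$, and $b_k(\bm t)=0$ otherwise. If all users other than $k$ send header $k$, then $c_k=\log(L+1)=C_k$. For any other $\bm x_{-k}$, at most two outputs are possible, and $c_k\le\log2$. The former condition cannot hold for two users $j\ne k$ at the same time, since a third user would have to send both headers. Therefore every input vector satisfies $\sum_kc_k/C_k\le1+K\log2/\log(L+1)$, and
\begin{equation}
\lambda^*\le\eta\le\frac1K+\frac{\log2}{\log(L+1)}.
\end{equation}
Taking $L\to\infty$ proves the first claim.

The upper bound in (\ref{SquareRoot}) follows from Theorem \ref{ThmConverse}, whose proof does not use the present theorem. Fix $0<\epsilon\le1$, and let $\lambda=(1+\epsilon)\sqrt{\eta_0/(eK)}$. Once $\eta_0K$ is large enough, (\ref{Range}) holds. Some channel with $\eta\ge\eta_0$ then has $B(\lambda)>0$, and hence $\lambda^*\le\lambda$.
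\end{IEEEproof}

\subsection{Proof of Theorem \ref{ThmTwo}}
\label{ProofTwo}

\begin{IEEEproof}
Let $(a_1C_1,a_2C_2)\in\bm C$ satisfy $a_1+a_2=1+\sigma$. Since $a_1,a_2\le1$, we have $a_1,a_2\ge\sigma$. Set $\lambda=1/(1+\sigma-\sigma^2)$ and $\omega=\sigma\lambda$, so that $1-\omega=\lambda(1-\sigma^2)\ge0$. From its own rate, user $k$ computes
\begin{equation}
\rho_k=\max\{0,\ r_k/C_k-\omega a_k\}.
\end{equation}
We claim that $\rho_1+\rho_2\le1-\omega$ for $\bm r\in\lambda\bm C$. If at most one term is positive, the sum is at most $\lambda-\omega\sigma=1-\omega$. If both are positive, the sum is at most $(\lambda-\omega)(1+\sigma)=1-\omega$.

Let $Q$ consist of a uniform variable $U$ on $[0,1]$ and the independent time sharing variable of the point $(a_1C_1,a_2C_2)$. For $U\le\omega$, both users apply the input distributions of that point. For $U>\omega$, user $1$ applies its best single-user input distribution if $U\le\omega+\rho_1$, and user $2$ does so if $U>1-\rho_2$. Otherwise, a user sends its idle symbol. As before, $U$ can be quantized. For $\bm r\in\lambda\bm C$, the two intervals are disjoint by the claim. The right hand side of (\ref{MAC}) is then at least $\sum_{k\in S}(\omega a_k+\rho_k)C_k\ge\sum_{k\in S}r_k$. Hence $\lambda^*\ge\lambda\ge4/5$.

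For the converse, consider the packet channel with headers in $\{\mathsf a,\mathsf b\}$, where $(b_1,b_2)$ equals $(0,1)$ for the headers $\mathsf{aa}$, equals $(1,\frac12)$ for $\mathsf{bb}$, and equals $(0,0)$ otherwise. Suppose that $\lambda\bm C$ is achievable with $\lambda>0$, and measure rates in units of $\lambda\log L$. Take $\mathcal G_1=\{0,1\}$ and $\mathcal G_2=\{\frac12,1\}$. By (\ref{PacketInner}), the pairs $(0,1)$, $(0,\frac12)$ and $(1,\frac12)$ belong to $\lambda\bm C$. Apply Lemma \ref{LemPacket} to user $2$ at the first two pairs and to user $1$ at the third pair. Adding the three inequalities gives
\begin{align}
\tfrac52\lambda\le\E\big[&b_2(T_1(0),T_2(1))+b_2(T_1(0),T_2(\tfrac12))\nonumber\\
&+b_1(T_1(1),T_2(\tfrac12))\big]+\frac{6\log2}{\log L}.
\end{align}
When $(T_1(0),T_2(\frac12))$ equals $\mathsf{aa}$, $\mathsf{ab}$, $\mathsf{ba}$ and $\mathsf{bb}$, the sum in the brackets is at most $1+1+0$, $1+0+1$, $\frac12+0+0$ and $\frac12+\frac12+1$, respectively. It never exceeds $2$. Taking $L\to\infty$ completes the proof.
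\end{IEEEproof}

\subsection{Proof of the Bounds in Example \ref{ExPlane}}
\label{ProofPlane}

\begin{IEEEproof}
The lower bound in (\ref{PlaneBound}) follows from Theorem \ref{ThmBounds}. Suppose that $\lambda\bm C$ is achievable, and take the table of a supporting policy for $\mathcal G_k=\{0,\frac\lambda2\log2\}$. Let $V$ be the random set of users whose entry for the positive rate is not idle.

For every line $\ell$, we have $(\log2)\one_\ell\in\bm C$. Hence $(\frac\lambda2\log2)\one_A\in\lambda\bm C$ whenever $A=\ell\cup\ell'$ is a union of two lines. Let $D=|V\cap A|$ if $V\cap A$ lies on a line, and $D=0$ otherwise. We describe $Y$, given $\bm X_{\bar A}$, by a prefix code. If two users outside $A$ are not idle, the line through them contains at most two points of $A$. Then $Y$ has at most $3^2+1$ possible values, and four bits suffice. Otherwise, $Y$ is a collision or a string of length at most $D+1$. Using two bits for each of the symbols $0$, $1$, ``end'' and ``collision'', we need at most $2D+4$ bits. By (\ref{MAC}) with $S=A$,
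\begin{equation}
\frac\lambda2|A|\le\frac{H(Y|\bm X_{\bar A})}{\log2}\le2\E[D]+4.
\label{PlaneEntropy}
\end{equation}

Now choose $\ell$ and $\ell'$ uniformly, independently of each other and of the table. Then $\E|A|=2q+1-q/K\ge2q$. Condition on $V$, and let $Z=|V\cap\ell|$, $Z'=|V\cap\ell'|$ and $m=\E[Z]$. Two given points both lie on $\ell$ with probability $1/K\le((q+1)/K)^2$, so the variance of $Z$ is at most $m$. For $m>1$, the one-sided Chebyshev inequality gives
\begin{equation}
m\Pr\{Z\le1\}\le\frac{m^2}{m+(m-1)^2}\le\frac43,
\end{equation}
and the bound $4/3$ is trivial for $m\le1$. If $\ell\ne\ell'$ and $Z,Z'\ge2$, then $D=0$. Therefore
\begin{equation}
D\le1+Z1_{\{Z'\le1\}}+Z'1_{\{Z\le1\}}+(q+1)1_{\{\ell=\ell'\}},
\end{equation}
and $\E[D]\le1+\frac83+\frac37<4.1$. Averaging (\ref{PlaneEntropy}) over the two lines yields $\lambda q\le13$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{ThmCover}}
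\label{ProofCover}

\begin{IEEEproof}
Measure the rate of user $k$ in units of $v_k$, with $\bm v$ as in (\ref{Fair}). Then the all-one vector $\one$ belongs to $\bm C$, and the entries of every vector in $\bm C$ add up to at most $K$. The set $\mathcal Z$ of integer vectors in $\bm C$ thus has at most $\binom{2K}{K}\le4^K$ members. Let $a=5\lambda\le5/4$ and $\phi=e^{-17\lambda K}$.

We claim that, for every random vector $\bm Z$ with values in $\mathcal Z$, there is a vector $\bm u\ge\bm0$ such that
\begin{equation}
\Pr\{\bm Z\le\bm u\}\ge\phi\quad\mbox{and}\quad\lambda(\bm u+\one)\in0.9\,\bm C.
\label{Box}
\end{equation}
Choose $\bm u\ge\bm0$ to maximize
\begin{equation}
\Phi(\bm u)=\Pr\{\bm Z\le\bm u\}\exp\Big(-a^2\sum_ku_k\Big).
\end{equation}
A maximizer exists, because replacing each $u_k$ by $\min\{\lfloor u_k\rfloor,K\}$ does not decrease $\Phi$. Let $\bm U$ have independent entries with density $ae^{-ax}$ on $x\ge0$. Then
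\begin{align}
\Pr\{\bm Z\le\bm u\}&\ge\Phi(\bm u)\ge\E[\Phi(\bm U)]=\E\prod_k\frac{e^{-(a+a^2)Z_k}}{1+a}\nonumber\\
&\ge e^{-(2a+a^2)K}\ge\phi .
\end{align}
This is the first part of (\ref{Box}).

By convexity, $\bm m=\E[\bm Z|\bm Z\le\bm u]$ belongs to $\bm C$. Lowering $u_k$ by $x\in[0,u_k]$ cannot increase $\Phi$, so
\begin{equation}
\Pr\{Z_k\le u_k-x\,|\,\bm Z\le\bm u\}\le e^{-a^2x}.
\end{equation}
For $x\ge1/a$, we have $1-e^{-a^2x}\ge a/(1+a)$. It follows that
\begin{equation}
m_k\ge\int_0^{u_k}(1-e^{-a^2x})\,dx\ge\frac{au_k-1}{1+a}.
\end{equation}
Equivalently, $a(u_k+1)\le(1+a)(m_k+1)$. Hence
\begin{equation}
\lambda(\bm u+\one)\le\frac{2(1+a)}5\cdot\frac{\bm m+\one}2\le0.9\,\frac{\bm m+\one}2,
\end{equation}
which proves the second part of (\ref{Box}).

By Theorem \ref{ThmPolicy}, the box below $\lambda(\bm u+\one)$ is achievable. It contains $\lambda\bm x$ for every $\bm x\in\bm C$ whose entrywise integer part $\lfloor\bm x\rfloor\in\mathcal Z$ is at most $\bm u$. Apply the claim repeatedly, with $\bm Z$ uniform over the members of $\mathcal Z$ that lie below none of the vectors $\bm u$ chosen so far, and stop when none is left. After $J=\lfloor2K/\phi\rfloor$ steps, the number left is at most $4^Ke^{-\phi J}\le4^Ke^{1-2K}<1$. Therefore at most $2K/\phi$ achievable boxes cover $\lambda\bm C$.
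\end{IEEEproof}

\subsection{Proof of Theorem \ref{ThmConverse}}
\label{ProofConverse}

We use two standard tail bounds. A sum of independent $[0,1]$-valued variables with mean $\nu$ exceeds $\nu+x$ with probability at most $e^{-x^2/(2\nu+x)}$, and falls below $\nu-x$ with probability at most $e^{-x^2/(2\nu)}$. A binomial variable with $m$ trials deviates from its mean by at least $xm$, in a given direction, with probability at most $e^{-2x^2m}$ \cite{Hoeffding63}.

\begin{IEEEproof}
Define
\begin{gather}
\gamma=\frac\epsilon{40},\quad p=\frac\lambda{1+\epsilon},\quad n=pK,\quad s=\lfloor(1+\gamma)n\rfloor,\nonumber\\
\tau=(1+20\gamma)p,\qquad\beta=\min\{1,(1+\gamma)\eta_0\}.
\end{gather}
Then $s\le K/4$, $\tau<\lambda$, and $n\ge\lambda K/2$. By the choice of $n_0$, we may assume that $n$ exceeds any constant that depends only on $\epsilon$.

{\it Step I: The channel.} Consider the packet channel whose headers are ``idle'', ``solo'', and the user subsets of size $s$. Let $b_k(\bm t)=1$ if all $K$ headers equal the same subset and this subset contains $k$. Let $b_k(\bm t)=\beta$ if $t_k$ is solo and all other headers are idle. In all other cases, let $b_k(\bm t)=0$.

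When $\bm x_{-k}$ is fixed, at most $L$ outputs are possible besides the all-erasure output. Hence $C_k\le\log(L+1)$. When the other users are idle, $c_k\ge\beta\log L$, and $c_k=\log(L+1)$ if $\beta=1$. We can therefore choose $L$ so large that $\eta\ge\eta_0$ and $K\log2/\log L\le\lambda-\tau$.

For a user subset $A$, write $\bm r^A=(\lambda\log L)\one_A$. By (\ref{PacketInner}), $\bm r^A\in\lambda\bm C$ whenever $|A|\le s$. Fix an achievable region $\bm R$. We say that $A$ is ``served'' if $|A|\le s$ and $\bm r^A\in\bm R$. Let $\mathsf A$ be a random set that contains each user independently with probability $p$. We will show that
\begin{equation}
\Pr\{\mathsf A\mbox{ is served}\}\le\tfrac12e^{-\gamma^3n}.
\label{Goal}
\end{equation}
For large $n$, we have $\Pr\{|\mathsf A|\le s\}\ge1/2$. By (\ref{Goal}), at least $e^{\gamma^3n}$ achievable regions are then needed to cover $\lambda\bm C$, which proves the theorem with $\delta=\gamma^3/2$.

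{\it Step II: Separating scheduling from contention.} Apply Lemma \ref{LemPacket} with $\mathcal G_k=\{0,\lambda\log L\}$. Denote the headers of user $k$ for the two rates by $T_k^0$ and $T_k^1$. For a subset $S$ of size $s$, let $\mathcal E_S$ be the event that more than $K/2$ of the headers $T_k^0$ equal $S$. These events are disjoint. Define
\begin{equation}
\omega=\sum_S\Pr\{\mathcal E_S\},\qquad u_k=\sum_{S\ni k}\Pr\{\mathcal E_S\},
\end{equation}
so that $\sum_ku_k=\omega s$. Let $V$ be distributed as the set $\{k:T_k^1\ne\mbox{idle}\}$ conditioned on none of the events $\mathcal E_S$ occurring. If $\omega=1$, let $V$ be empty.

Let $A$ be served, and let $k\in A$. Under $\bm r^A$, more than $K/2$ users $j$ are outside $A$ and send $T_j^0$. If all transmitted headers equal a subset $S\ni k$, then $\mathcal E_S$ occurs. If user $k$ is solo and the others are idle, then no $\mathcal E_S$ occurs, and $k$ is the only member $j$ of $A$ with $T_j^1\ne\mbox{idle}$. The lemma therefore gives
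\begin{equation}
\tau\le u_k+\beta(1-\omega)\Pr\{V\cap A=\{k\}\}.
\label{Split}
\end{equation}

We say that $A$ is ``regular'' if
\begin{equation}
|A|\ge(1-\gamma)n,\quad\sum_{k\in A}\min\{u_k,\tau\}\le(\omega+2\gamma)pn.
\label{Regular}
\end{equation}
For the random set $\mathsf A$, the sum in (\ref{Regular}) has mean at most $p\omega s\le(\omega+\gamma)pn$. After division by $\tau\le3p/2$, it is a sum of independent $[0,1]$-valued variables with mean at most $n$, and a violation requires an upward deviation of at least $2\gamma n/3$. Hence
\begin{equation}
\Pr\{\mathsf A\mbox{ is not regular}\}\le e^{-\gamma^2n/2}+e^{-\gamma^2n/7}.
\label{Irregular}
\end{equation}

{\it Step III: A regular served set needs unusually successful contention.} Let $A$ be regular and served. For $F\subseteq A$ with $|F|\le\gamma n$, define
\begin{equation}
\pi(A,F)=\sum_{k\in A\setminus F}\Pr\{V\cap A=\{k\}\}.
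\end{equation}
Inequality (\ref{Split}) remains true with $\min\{u_k,\tau\}$ in place of $u_k$. Summing it over $A\setminus F$ and using $40\gamma\le1$, we get
\begin{align}
\beta(1-\omega)\pi(A,F)&\ge\tau(1-2\gamma)n-(\omega+2\gamma)pn\nonumber\\
&\ge(1-\omega+15\gamma)pn.
\end{align}
Hence $\omega<1$ and $\pi(A,F)\ge(1+15\gamma)z$, where $z=pn/\beta$. By (\ref{Range}), $pn=p^2K\ge\eta_0/e$, so
\begin{equation}
z\ge\frac1{e(1+\gamma)}\ge\frac13 .
\end{equation}

Let $\kappa=\max_{j\ge1}jp(1-p)^{j-1}$. This bounds the probability that a fixed set contains exactly one member of $\mathsf A$. If $p\le\gamma/2$, then
\begin{equation}
\kappa\le\frac1{e(1-p)}\le\frac{1+\gamma}e\le(1+\gamma)^2z\le(1+3\gamma)z.
\end{equation}
If $p>\gamma/2$, then $z\ge\gamma n/2\ge1\ge\kappa$ for large $n$. In both cases,
\begin{equation}
\pi(A,F)\ge\kappa+12\gamma z\ge\kappa+4\gamma .
\label{Excess}
\end{equation}

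{\it Step IV: Such sets are exponentially rare.} Let $m=\lfloor\gamma n/2\rfloor$. Let $V_1,\dots,V_m$ be independent copies of $V$, independent of $\mathsf A$. We reveal $\mathsf A$ gradually in $m$ rounds. In round $i$, go through the users in $V_i$ that have not yet been inspected, in increasing order, and inspect whether each belongs to $\mathsf A$. End the round as soon as two members of $\mathsf A$ have been found in it, or when no such user is left. Call the round a ``hit'' if exactly one member is found in it. Let $M$ be the number of hits.

Condition on $V_1,\dots,V_i$ and on the results of the inspections before round $i$. The uninspected users still belong to $\mathsf A$ independently with probability $p$, so round $i$ is a hit with probability at most $\kappa$. Thus $M$ is stochastically dominated by a binomial variable with parameters $m$ and $\kappa$, and
\begin{equation}
\Pr\{M\ge(\kappa+2\gamma)m\}\le e^{-8\gamma^2m}.
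\label{FewHits}
\end{equation}

Condition instead on $\mathsf A=A$, with $A$ regular and served, and on $V_1,\dots,V_{i-1}$. The set $F$ of the members of $A$ found before round $i$ is then determined, and $|F|\le2m\le\gamma n$. Round $i$ is a hit whenever $V_i\cap A=\{k\}$ for some $k\notin F$. By (\ref{Excess}), this has probability at least $\kappa+4\gamma$. Given $\mathsf A=A$, the count $M$ therefore dominates a binomial variable with parameters $m$ and $\kappa+4\gamma$. For large $n$,
\begin{equation}
\Pr\{M\ge(\kappa+2\gamma)m\,|\,\mathsf A=A\}\ge1-e^{-8\gamma^2m}\ge\tfrac12 .
\end{equation}
Comparing with (\ref{FewHits}), we see that $\mathsf A$ is both regular and served with probability at most $2e^{-8\gamma^2m}$. Together with (\ref{Irregular}),
\begin{equation}
\Pr\{\mathsf A\mbox{ is served}\}\le2e^{-8\gamma^2m}+2e^{-\gamma^2n/7}.
\end{equation}
Since $m\ge\gamma n/2-1$ and $\gamma\le1/40$, this implies (\ref{Goal}) for large $n$.
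\end{IEEEproof}

\end{document}
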